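# Alternating-time temporal logic with arbitrary memory structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-checking $ATL$ with incomplete information is decidable for bounded memory and undecidable for arbitrary finite memory. We locate the boundary between the two for deterministic strategies. A *memory class* is any class of deterministic automata, finite or infinite, over a common finite set of instructions. Players choose an automaton from the class and equip it with arbitrary outputs. We prove that a memory class is contained in one with decidable $ATL^*$ model-checking if and only if it satisfies a combinatorial condition that we call *narrowness*. No closure or effectiveness assumption is needed.

The strategies of a narrow class can be implemented with a clock and a number of memory states bounded in terms of the numbers of actions and observations. For every other class, no algorithm separates the reachability games that a coalition of three players wins with that memory from those it cannot win with perfect recall. For some such classes, three cannot be replaced by two. In particular, one counter, sliding window or one-shot timer per player, of unrestricted size, already causes undecidability. For bounded memory with a clock, a fixed number of players and a unary bound, model-checking is $PSPACE$-complete for $ATL$ and $EXPSPACE$-complete for $ATL^*$.

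## 1 Introduction

Under incomplete information, the model-checking problem for the alternating-time temporal logics $ATL$ and $ATL^*$ [2] depends on what the players can remember. It is decidable for memoryless strategies [16] and undecidable for perfect recall [8]. Vester [20] asked whether intermediate amounts of memory can solve more games without the cost of perfect recall. He showed that a given bound on the number of memory states preserves the complexity of the memoryless case, whereas finite memory of unrestricted size is undecidable.

This leaves open whether one can keep decidability by restricting the *shape* of the memory instead of its size. A player might have only a counter, a window of recent observations, or a timer that can be started once. The undecidability proof in [20] does not cover these cases, since its strategies are free to use whatever automaton suits the simulated Turing machine.

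We answer the question for all such restrictions at once. Call a class of memory structures *narrow* if, for some $N$, each of its structures can at any given time be in at most $N$ states from which more than $N$ states are reachable. Call it *wide* otherwise. For classes over a common finite instruction set, our main result (Theorem 12) is a dichotomy.

- A narrow class gives no more power than bounded memory together with a clock. It is contained in a class with decidable $ATL^*$ model-checking.
- For a wide class, model-checking $\langle\!\langle 1,2,3\rangle\!\rangle\mathbf F p$ is undecidable. Moreover, no sound and terminating algorithm recognises all the games that this memory wins, even if it may also accept games won by other strategies.

Thus a clock is, in this sense, the only unbounded resource that can be added to bounded memory. If the memory has an instruction that leaves it unchanged, only bounded memory remains (Corollary 15).

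The main difficulty is the lower bound. We are given arbitrary automata, with no means of combining them, and must arrange a computation inside them. We show that the members of every wide class contain arbitrarily large configurations that we call *combs*, and that a finite game can guide a player through a comb.

Our work is closest to [20]. Bounded memory and bounded recall are also studied in [6] and [1]. Treating the update structure separately from the outputs is standard; see the memory skeletons of [5]. Known decidability criteria for distributed synthesis restrict the flow of information, as in [9] and, recently, [4]. We leave the information arbitrary and classify the memory. The test that makes two players output equal or consecutive rows is classical [14, 15, 3, 20]. Strategies with a clock and finite memory appear in stochastic games [11]. Our decision procedure for them uses the designer's viewpoint from decentralised control [21, 12], and we claim no novelty for that idea. The new contribution is the converse, which is similar in spirit to Seese's theorem relating decidable monadic theories to bounded tree-width [17].

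## 2 Concurrent game structures

We use the models of [20].

**Definition 1.** A *concurrent game model with incomplete information* (iCGM) $\mathcal M$ consists of:

- finite non-empty sets $\mathrm{States}$, $\mathrm{Agt}=\{1,\dots,n\}$ and $\mathrm{Act}$;
- a non-empty set $\mathrm{Mov}(s,j)\subseteq\mathrm{Act}$ of legal actions for each state $s$ and player $j$;
- a function $\mathrm{Tab}$ assigning a successor to each state and tuple of legal actions;
- equivalence relations $\sim_j$ on states such that $s\sim_j s'$ implies $\mathrm{Mov}(s,j)=\mathrm{Mov}(s',j)$;
- a labelling of the states by sets of propositions.

The classes of $\sim_j$ are the *observations* of player $j$, and they form the set $\mathrm{Obs}_j$. We write $\Gamma_j$ for the finite set of *legal maps*, which assign to each observation an action legal there.

## 3 Outcomes, histories and strategies

Rounds are numbered $1,2,\dots$. In round $t$, a player receives the observation $o_t$ of the current state. A *perfect recall strategy* assigns a legal action to each observation history $o_1\cdots o_t$. An *outcome* of a coalition's strategies is an infinite sequence of states that arises when the coalition follows them and the other players choose arbitrary legal actions. Finite-memory and $k$-memory strategies are those computed by transducers with finitely many states and with $k$ states, respectively.

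**Definition 2.** Let $\Sigma$ be a finite non-empty set of *instructions*. A *memory structure* is a triple $\mathcal S=(M,m_0,\delta)$, where $M$ is a possibly infinite set of *values*, $m_0\in M$ and $\delta:M\times\Sigma\to M$. Every value is assumed reachable from $m_0$. A *memory class* $\mathcal C$ is any non-empty class of memory structures over the same $\Sigma$.

A *$\mathcal C$-strategy* of player $j$ is given by a structure $\mathcal S\in\mathcal C$, a map $h:\mathrm{Obs}_j\to\Sigma$, and an output function $G$ with $G(m,\cdot)\in\Gamma_j$ for all $m\in M$. The player starts with value $m_0$. With value $m$ and observation $o$, he plays $G(m,o)$ and changes the value to $\delta(m,h(o))$.

Different players may choose different members of $\mathcal C$.

**Definition 3.** A *clocked $k$-memory strategy* has $k$ values, one of them initial, and for each round $t$ an update function $U_t$ and a legal output function $G_t$. With value $m$ and observation $o$ in round $t$, the player plays $G_t(m,o)$ and changes the value to $U_t(m,o)$.

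We view a memory structure as a directed graph, with $m\to m'$ if some instruction leads from $m$ to $m'$. The length of a walk is its number of steps. A *run* is a walk from $m_0$, and a *path* is a walk without repeated values. Cycles are simple, and loops count as cycles. The *layer* $M_t$ is the set of last values of runs of length $t$.

Put $d=\max(2,|\Sigma|)$. Fewer than $d^\ell$ values lie within distance $\ell-1$ of a given value. Hence a value from which at least $d^\ell$ values are reachable starts a path of length $\ell$.

**Definition 4.** A value is *$N$-big* if more than $N$ values, counting itself, are reachable from it. Let $\mathcal N_N$ be the class of all memory structures over $\Sigma$ in which every layer has at most $N$ values that are $N$-big. A memory class is *narrow* if it is contained in some $\mathcal N_N$, and *wide* otherwise.

Note that $\mathcal N_1\subseteq\mathcal N_2\subseteq\cdots$, and that predecessors of $N$-big values are $N$-big.

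## 4 $ATL/ATL^*$ with memory classes

The formulas of $ATL^*$ are generated by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi ,$$
with the usual abbreviations $\mathbf F$ and $\mathbf G$. In $ATL$, temporal and strategic operators occur only in the combinations $\langle\!\langle A\rangle\!\rangle\mathbf X\varphi$, $\langle\!\langle A\rangle\!\rangle\mathbf G\varphi$ and $\langle\!\langle A\rangle\!\rangle(\varphi\,\mathbf U\,\psi)$.

Let $Y$ be a type of strategy: $R$ for perfect recall, $F$ for finite memory, $F_k$ for $k$-memory, $Cl_k$ for clocked $k$-memory, or a memory class $\mathcal C$. Boolean and temporal operators have their standard meaning. We put $\mathcal M,s\models_{iY}\langle\!\langle A\rangle\!\rangle\varphi$ if the players in $A$ have strategies of type $Y$ such that $\varphi$ holds on all outcomes from $s$, and from every $s'$ with $s'\sim_j s$ for some $j\in A$.

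In our lower bounds every player can recognise the initial state, so the additional states $s'$ play no role there.

## 5 Expressiveness

We first describe the strategies of narrow classes, and then the structure of wide ones.

### 5.1 Narrow classes need only a clock

Fix $N$ and a player $j$. A *small device* is a set $\{1,\dots,n\}$ with $n\le N$, together with a transition function over $\Sigma$ and a labelling by elements of $\Gamma_j$. Let $E$ be the disjoint union of all small devices, with transition function $\delta_E$ and labelling $\gamma_E$. Then
$$|E|\le N^2\bigl(N^{|\Sigma|}|\Gamma_j|\bigr)^N .$$

A clocked strategy with values $\{1,\dots,N\}\sqcup E$ is *$N$-normal* if there are maps $h$ and $\delta_t$ such that, for all $t$:

- $U_t(m,o)=\delta_t(m,h(o))$ for all $m$ and $o$;
- $\delta_t(m,\cdot)=\delta_E(m,\cdot)$ and $G_t(m,\cdot)=\gamma_E(m)$ for $m\in E$.

**Proposition 5.** *The $\mathcal N_N$-strategies are exactly the $N$-normal clocked strategies.*

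*Proof.* Take an $\mathcal N_N$-strategy and, in each layer, number the $N$-big values by distinct elements of $\{1,\dots,N\}$. As long as the current value is $N$-big, its number and the round determine it. Suppose the strategy reaches a value $m$ that is not $N$-big. The values reachable from $m$, labelled by $G$, form a copy of a small device, and we continue in that device. This gives an equivalent $N$-normal strategy.

Conversely, given an $N$-normal strategy, attach the round number to each value in $\{1,\dots,N\}$, leave $E$ unchanged, and keep the reachable part. The result is a memory structure that implements the strategy. No value in $E$ is $N$-big, and each layer has at most $N$ other values. ∎

A clock does add power. A player who learns nothing after the first round can use a clock to wait for any prescribed number of rounds and then act. No fixed bound on the memory allows this [20, Section 5.2].

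### 5.2 Wide classes contain combs

**Definition 6.** A *$c$-track* over $\mathcal S$ consists of a set $Y$ of *nodes*, a partial map $f:Y\to Y$, and a map $\lambda:Y\to M$. Each value has at most $c$ preimages under $\lambda$, and $\lambda(y)\to\lambda(f(y))$ whenever $f(y)$ is defined.

A *$(c,N)$-comb* consists of a $c$-track, times $1\le t_1<\dots<t_N\le T$, a run $u_0\cdots u_{t_N}$, and nodes $y_1,\dots,y_N$ with $u_{t_i}\to\lambda(y_i)$. We require that the $N^2$ nodes
$$z_{ij}=f^{\,T+j-t_i-1}(y_i)\qquad(1\le i,j\le N)$$
are defined and pairwise distinct.

Think of $N$ tokens that travel together along the run. Token $i$ leaves it after time $t_i$, is at $y_i$ at time $t_i+1$, and then follows $f$. At time $T+j$ it is at $z_{ij}$, so these nodes can store an $N\times N$ array. The run may repeat values arbitrarily often.

**Theorem 7.** *If $\mathcal C$ is wide, then there is a $c$ such that, for every $N$, some member of $\mathcal C$ has a $(c,N)$-comb.*

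We prove the contrapositive. For the rest of this subsection, assume that for every $c\ge1$ there is an $N_c$ such that no member of $\mathcal C$ has a $(c,N_c)$-comb. We show that $\mathcal C$ is narrow. All constants below depend only on $\mathcal C$.

A *policy* is a partial map $F:M\to M$ with $m\to F(m)$ wherever it is defined. Given a policy and a *horizon* $H$, the *destination* of a run $\rho$ of length $|\rho|\le H$ is $F^{H-|\rho|}(\mathrm{last}(\rho))$, if this is defined.

A *tree* is a prefix-closed set of finite runs. A run in a tree is *inner* if it is a proper prefix of another run in the tree. A tree has *load at most $c$* if there is a finite or infinite run $\tau$ such that each value is the last value of at most $c$ inner runs that are not prefixes of $\tau$. In particular, the prefixes of a single run form a tree of load at most $1$.

**Lemma 8.** *For every $c\ge1$ there is a constant $B(c)\ge1$ with the following property. Let $\mathcal S\in\mathcal C$, and let $F$ be a policy with no cycle of length less than $N_{c+1}$. Then, for every horizon, the runs in a tree of load at most $c$ have at most $B(c)$ different destinations.*

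*Proof.* Put $N=N_{c+1}$. Let $H$ be the horizon and let $\tau$ witness the load. Take a finite set $R$ of runs in the tree with distinct destinations.

Build a run $u_0\cdots u_{H+1}$ by always choosing a successor that keeps as many members of $R$ as possible as extensions. Let $n_s$ be the number of members of $R$ that have $u_0\cdots u_s$ as a prefix. Then $n_0=|R|$, $n_{H+1}=0$ and $n_s\le1+dn_{s+1}$. Hence $n_s+1\le d(n_{s+1}+1)$, so at least $\log_d(|R|+1)$ indices $s$ satisfy $n_s>n_{s+1}$.

For each such $s$, choose $\rho_s\in R$ whose longest common prefix with $u_0\cdots u_{H+1}$ has length $s$. The *tooth* of $s$ is the set of proper prefixes of $\rho_s$ of length greater than $s$. The teeth are pairwise disjoint and consist of inner runs. At most one tooth contains a prefix of $\tau$. Discard its index, the index $0$, and all indices greater than $H-N$. This removes at most $N+2$ indices.

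Let $Y$ be the disjoint union of $M$ and the remaining teeth. On $M$, let $\lambda$ be the identity and let $f=F$. On the tooth of $s$, let $\lambda$ return the last value, and let $f$ move to the next longer prefix of $\rho_s$. Here $\rho_s$ itself is represented by the node $\mathrm{last}(\rho_s)\in M$. This is a $(c+1)$-track, and $f$ has no cycle of length less than $N$.

For each remaining $s$, place a token at time $s+1$ on the node representing the prefix of $\rho_s$ of length $s+1$. If $|\rho_s|=s$, place it on $F(u_s)$ instead. In both cases the node lies over a successor of $u_s$. Following $f$, the token is at the destination of $\rho_s$ at time $H$.

Put $T=H-N$ and consider the times $T+1,\dots,T+N$. No token visits a node twice during these times, because $f$ has no short cycle. No two tokens are at the same node at the same time, because their destinations differ. Hence each token shares a node with at most $N^2$ others during these times: it visits $N$ nodes, and each of them is visited by at most $N$ tokens.

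If $N(N^2+1)$ tokens remained, we could greedily choose $N$ that share no node. They would form a $(c+1,N)$-comb. Therefore $\log_d(|R|+1)<N(N^2+1)+N+2$, which bounds $|R|$. ∎

Call a cycle *long* if its length is at least $N_2$. Put $L=d^{N_1^2N_2}$ and $B=B(1)$.

**Lemma 9.** *In a member of $\mathcal C$, every cycle through an $L$-big value is long.*

*Proof.* Write $N=N_1$. An $L$-big value $v_0$ starts a path $v_0v_1\cdots v_\ell$ with $\ell=N^2N_2$. Suppose $v_0$ lies on a cycle of length $q<N_2$.

Take a run that reaches $v_0$ at some time $t_1\ge1$ and then keeps going around the cycle. Put $t_i=t_1+(i-1)Nq$ and $T=t_N$. Use $v_1\cdots v_\ell$ as a $1$-track, with $y_i=v_1$ for all $i$. The nodes $z_{ij}=v_{(N-i)Nq+j}$ are defined and distinct. This is a $(1,N_1)$-comb, a contradiction. ∎

**Lemma 10.** *There is a constant $P$ such that every $\mathcal S\in\mathcal C$ has a set $Z$ of values and a non-empty family of at most $P$ infinite runs, called trunks, with the following properties. The set $Z$ meets every long cycle, and each value in $Z\cap M_t$ is visited at time $t$ by some trunk.*

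*Proof.* Choose a shortest run $\rho_u$ to each value $u$ so that the chosen runs form a tree. Add all their one-step extensions and call the result $\mathcal T$. Its inner runs are the $\rho_u$, so its load is at most $1$.

Given finitely many disjoint long cycles, let $F$ follow these cycles and be undefined elsewhere. Choose one value $u$ on each cycle. For a large horizon, the corresponding runs $\rho_u$ have distinct destinations. By Lemma 8 there are at most $B$ such cycles. Fix a maximal family of disjoint long cycles, and let $Z$ be its union. Then $Z$ meets every long cycle.

Let $C$ be a cycle in the family, of length $q$. Define a new policy $F$ on the values that can reach $C$. On $C$ it follows $C$, and elsewhere it moves one step closer to $C$. Its only cycle is $C$. Number the values of $C$ consecutively by a map $\theta$ into $\mathbb Z_q$, and extend $\theta$ by $\theta(u)=\theta(F(u))-1$.

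For a run $\rho$ whose last value can reach $C$, define its *phase* by
$$\mathrm{ph}(\rho)=\theta(\mathrm{last}(\rho))-|\rho|\in\mathbb Z_q .$$
For any horizon $H\ge|\rho|$, its destination has $\theta$-value $\mathrm{ph}(\rho)+H$. So runs with different phases have different destinations. By Lemma 8, the runs of $\mathcal T$ have at most $B$ phases, and so do the prefixes of any single run.

A step $u\to u'$ between values that can reach $C$ changes the phase by
$$\theta(u')-\theta(u)-1=\mathrm{ph}(\rho_uu')-\mathrm{ph}(\rho_u).$$
Both runs on the right belong to $\mathcal T$, so there are at most $B^2$ possible increments. Along any run, the phases form a walk in $\mathbb Z_q$ that visits at most $B$ elements. After deleting its closed subwalks, we see that the final phase is the initial phase plus fewer than $B$ increments. Thus at most $(B^2+1)^B$ phases occur at all.

For each phase of a run ending on $C$, take a shortest such run and continue it around $C$ forever. Make this a trunk. If $u\in C\cap M_t$, the trunk for phase $\theta(u)-t$ has reached $C$ by time $t$, and it is then at $u$.

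Do this for each cycle of the family, and add one arbitrary infinite run. We can take $P=B(B^2+1)^B+1$. ∎

It remains to bound the number of values reached after leaving a trunk.

**Lemma 11.** *Put $b_0=1$ and $b_{r+1}=B(b_r)$. Every layer of every $\mathcal S\in\mathcal C$ has at most $P(1+b_B)$ values that are $L$-big.*

*Proof.* Fix a layer $M_H$ and use $H$ as the horizon. Let $D$ be the set of $L$-big values outside $Z$. By Lemmas 9 and 10, $D$ contains no cycle.

The *height* of $u\in D$ is the supremum, possibly infinite, of the lengths of walks in $D$ that start at $u$. Let $F(u)$ be a successor in $D$ of largest height, if $u$ has a successor in $D$. Since out-degrees are finite and $F$ has no cycle, we have:

(a) If a walk of length $n$ in $D$ starts at $u$, then $F^n(u)$ is defined.

(b) Runs with the same last value and different lengths cannot have the same destination.

Fix a trunk $\tau$. A *branch* of $\tau$ is a run of length at most $H$ that is not a prefix of $\tau$, and each of whose prefixes either is a prefix of $\tau$, or ends in $D$ and has a destination. We claim that the branches of $\tau$ have at most $b_B$ destinations.

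Put $\Delta_0=\emptyset$. Let $\Delta_{r+1}$ be the set of destinations of those branches $\rho$ for which every branch that is a proper prefix of $\rho$ has its destination in $\Delta_r$. By induction, $\Delta_r\subseteq\Delta_{r+1}$. We show by induction that $|\Delta_r|\le b_r$.

Call a run of length at most $H$ *good* if it is a prefix of $\tau$, or if it is a branch and all branches among its prefixes, itself included, have destinations in $\Delta_r$. Prefixes of good runs are good. For each pair $(u,t)$ such that a good run of length $t$ ends at $u$, choose one such run as a representative, by induction on $t$:

- If $\tau$ is at $u$ at time $t$, choose the prefix of $\tau$.
- Otherwise, take any such good run and replace its prefix of length $t-1$ by the corresponding representative. The result is good, since the condition on the last step depends only on $(u,t)$.

The representatives form a tree. Add all their one-step extensions. The inner runs of the enlarged tree are the representatives. By (b), representatives that end in the same value and are not prefixes of $\tau$ have distinct destinations, all in $\Delta_r$. So the load is at most $b_r$.

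Every element of $\Delta_{r+1}$ is the destination of a one-step extension of a good run. Destinations depend only on the last value and the length, so it is also the destination of a run in our tree. Lemma 8 gives $|\Delta_{r+1}|\le B(b_r)=b_{r+1}$.

Now take any branch. List the distinct destinations of the branches among its prefixes as $\alpha_1,\dots,\alpha_s$, in order of first occurrence. By induction, $\alpha_i\in\Delta_i$. Lemma 8, applied to the prefixes of this one run, gives $s\le B$. Hence every destination of a branch lies in $\Delta_B$, which proves the claim.

Finally, let $u\in M_H$ be $L$-big, and take a run of length $H$ to $u$. All its values are $L$-big. Let $s$ be the last time at which it is at the same value as some trunk $\tau$. Such a time exists because all runs start at $m_0$. After time $s$ the run avoids $Z$, by Lemma 10, and therefore stays in $D$.

If $s=H$, then $u$ is the value of $\tau$ at time $H$. Otherwise, replace the first $s$ steps by those of $\tau$. By (a), the result is a branch of $\tau$, and its destination is $u$. Each trunk therefore accounts for at most $1+b_B$ values. ∎

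By Lemma 11, $\mathcal C\subseteq\mathcal N_N$ for $N=\max(L,P(1+b_B))$. This completes the proof of Theorem 7.

## 6 Model-checking

The table collects the results of this section, with the bounded-memory case for comparison. The complexity entries are completeness results for a fixed number $n\ge2$ of players, with $k$ given in unary. The $iF_k$ row is quoted from [20].

| Semantics | $ATL$ | $ATL^*$ |
|---|---|---|
| $iF_k$ | $\Delta_2^p$ | $PSPACE$ |
| $iCl_k$ | $PSPACE$ | $EXPSPACE$ |
| $i\mathcal N_N$ | Decidable | Decidable |
| $i\mathcal C$, for wide $\mathcal C$ and $n\ge4$ | Undecidable | Undecidable |

**Theorem 12.** *For every memory class $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is narrow.*
2. *There is a computable function $k$ such that every $\mathcal C$-strategy of a player $j$ is a clocked $k(|\mathrm{Obs}_j|,|\mathrm{Act}|)$-memory strategy.*
3. *$\mathcal C$ is contained in a memory class $\mathcal D$ for which model-checking $ATL^*_{i\mathcal D}$ is decidable.*
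4. *Some algorithm halts on every four-player iCGM $\mathcal M$ and state $s$, accepts if $\mathcal M,s\models_{i\mathcal C}\langle\!\langle1,2,3\rangle\!\rangle\mathbf Fp$, and rejects if $\mathcal M,s\not\models_{iR}\langle\!\langle1,2,3\rangle\!\rangle\mathbf Fp$.*

*Proof.* Proposition 5 gives $1\Rightarrow2$. Proposition 13 below gives $1\Rightarrow3$, with $\mathcal D=\mathcal N_N$. For $2\Rightarrow4$, model-check the formula under $iCl_k$, where $k$ is the largest of the three players' bounds. For $3\Rightarrow4$, model-check it under $i\mathcal D$. Proposition 14 below gives $4\Rightarrow1$. ∎

Passing to a larger class in item 3 is necessary, because $\mathcal C$ need not be effective. For example, let $\mathcal C$ consist of the directed cycles whose lengths lie in a non-computable set of primes. This class is narrow. Given a prime $q$, consider a player who learns nothing after the first round and must signal exactly in the rounds divisible by $q$. He has a winning $\mathcal C$-strategy if and only if $q$ belongs to the set.

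### 6.1 Bounded memory with a clock

We use two results of [18]. First, non-universality of a nondeterministic Büchi automaton can be decided in space polynomial in its number of states, with letters guessed one at a time. Second, deciding the truth of quantified temporal sentences $\exists\bar p\,\forall\bar q\,\psi$, with $\psi$ in $LTL$, is $EXPSPACE$-hard.

**Proposition 13.** *Model-checking $ATL^*$ is decidable under $iCl_k$ and under $i\mathcal N_N$. For a fixed number $n\ge2$ of players and unary $k$, model-checking under $iCl_k$ is $PSPACE$-complete for $ATL$ and $EXPSPACE$-complete for $ATL^*$.*

*Proof.* Evaluating strategic subformulas from the inside out, it suffices to treat $\langle\!\langle A\rangle\!\rangle\psi$ with $\psi$ in $LTL$.

Fix the initial memory values. A profile of clocked strategies is then an infinite word whose $t$-th letter lists the functions $U_t$ and $G_t$ of all players in $A$. The alphabet is finite.

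Take a Büchi automaton for $\neg\psi$ with $2^{O(|\psi|)}$ states [19]. Form its product with the game states and the coalition's memory values. On reading a profile, the product guesses an admissible initial state, the opponents' actions and an accepting run for $\neg\psi$. It accepts exactly the losing profiles. So the formula holds if and only if the product is not universal.

The product has $|\mathrm{States}|\cdot k^{|A|}\cdot2^{O(|\psi|)}$ states, and its letters have polynomial-size descriptions. For $ATL$ the last factor is constant. This gives the upper bounds.

For $i\mathcal N_N$, use Proposition 5. Enumerate the maps $h$ and the initial values, and restrict the alphabet to letters satisfying the conditions for $N$-normality.

For the lower bounds, let player 1 learn nothing after the first round. His strategies are then sequences of actions, and all of them are clocked $1$-memory strategies.

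Given a complete nondeterministic finite automaton, let player 1 spell a word and then stop, while player 2 chooses a run. Move to a sink labelled $p$ if the run ends in a rejecting state, and to an unlabelled sink otherwise. Then $\langle\!\langle1\rangle\!\rangle\mathbf Fp$ expresses non-universality, which is $PSPACE$-hard [13].

Given $\exists\bar p\,\forall\bar q\,\psi$, let each player choose one bit per round. Divide the rounds into marked blocks of length $\ell=\max(|\bar p|,|\bar q|)$. In each block, player 1 supplies a valuation of $\bar p$ and player 2 a valuation of $\bar q$. Translate $\psi$ to $\psi'$ by reading each proposition at its position in the block, replacing $\mathbf X$ by $\mathbf X^\ell$, and restricting $\mathbf U$ to block starts. This takes polynomial time, and $\langle\!\langle1\rangle\!\rangle\psi'$ holds exactly when the sentence is true. ∎

A non-universal Büchi automaton rejects some ultimately periodic word. Hence a coalition that enforces an $LTL$ objective with clocked strategies also enforces it with finite memory.

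### 6.2 Undecidability for wide classes

A *tiling instance* consists of a finite non-empty set $\Theta$, relations $R_h,R_v\subseteq\Theta^2$, and subsets $\Theta_{\rm top},\Theta_{\rm bot},\Theta_{\rm left},\Theta_{\rm right}$ of $\Theta$. A *solution* is an $a\times b$ array over $\Theta$, for some $a,b\ge1$, such that horizontal neighbours satisfy $R_h$, vertical neighbours satisfy $R_v$, and each border lies in the corresponding subset. Existence of a solution is undecidable; this is the emptiness problem for domino systems [10].

**Proposition 14.** *Let $\mathcal C$ be wide. From a tiling instance one can compute a four-player iCGM $\mathcal M$ and a state $s_0$ such that:*

- *if the instance has a solution, then $\mathcal M,s_0\models_{i\mathcal C}\langle\!\langle1,2,3\rangle\!\rangle\mathbf Fp$;*
- *if $\mathcal M,s_0\models_{iR}\langle\!\langle1,2,3\rangle\!\rangle\mathbf Fp$, then the instance has a solution.*

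*Consequently, $ATL$ model-checking is undecidable for every type of strategy that includes the $\mathcal C$-strategies.*

*Proof.* Fix $c$ as in Theorem 7, and fix an instruction $x_*$. Elements of $\{1,\dots,c\}$ are called *ports*. Players 1 and 2 will output rows, player 3 will direct them along the run of a comb, and player 4 will choose which rows are compared.

**Actions.** In each round:

- Players 1 and 2 each name an instruction, a port and a tile.
- Player 3 names an instruction and a *command*. The commands are $\mathsf{step}(x)$, $\mathsf{offer}(x,x',\nu)$, $\mathsf{check}$ and $\mathsf{last}$, where $x,x'\in\Sigma$ and $\nu$ is a port.
- Player 4 names a subset of $\{1,2\}$.

The *first phase* consists of the rounds before the first $\mathsf{check}$ or $\mathsf{last}$. The *second phase* runs from that round up to and including the first $\mathsf{last}$. In the second phase, all other commands are treated as $\mathsf{check}$.

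Players 1 and 2 are initially *waiting*. At an offer in the first phase, the waiting players named by player 4 are *released*. In all other rounds player 4's action is ignored.

**Observations.** The initial state $s_0$, and no other state, gives the observation $\mathsf{start}$. Player 4 sees the state. After the first round, player 3 sees only the instruction he named in the previous round. Each of players 1 and 2 sees a pair:

- If he is still waiting, he sees $(x,0)$. Here $x$ is the first argument of the previous command, or $x_*$ if the previous round was in the second phase.
- If he was released in the previous round by $\mathsf{offer}(x,x',\nu)$, he sees $(x',\nu)$.
- If he was released earlier, he sees the instruction and port that he himself named in the previous round.

The two sinks described next give one further observation.

**Tests.** Number the offers of the first phase $1,\dots,a$. For $j\in\{1,2\}$, let $i_j$ be the offer at which player $j$ was released, if any. Let $w_j$ be the word of tiles he names in the second phase. After $\mathsf{last}$, the game moves to a sink labelled $p$ if $a\ge1$ and the following tests succeed. Otherwise it moves to an unlabelled sink. No other state is labelled $p$.

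1. If player 1 was released, then $w_1$ respects $R_h$, begins in $\Theta_{\rm left}$ and ends in $\Theta_{\rm right}$.
2. If $i_1=1$, all tiles of $w_1$ are in $\Theta_{\rm top}$. If $i_1=a$, they are all in $\Theta_{\rm bot}$.
3. If $i_1=i_2$, then $w_1=w_2$.
4. If $i_2=i_1+1$, then corresponding tiles of $w_1$ and $w_2$ satisfy $R_v$.

A condition that mentions an undefined $i_j$ is vacuous. The comparisons between $i_1$, $i_2$, $1$ and $a$ can be tracked by a finite automaton, and the tiles can be checked as they are played. So this defines a finite iCGM, computable from the instance.

**A winning profile gives a solution.** Suppose players 1, 2 and 3 win with perfect recall. Until a sink is reached, player 3 observes only his own actions. He therefore issues the same commands in every outcome. Since the profile wins, these include $a\ge1$ offers followed by a second phase of some finite length $b\ge1$.

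Given these commands, the observations of player $j\in\{1,2\}$ depend only on his own strategy and on the offer at which he is released. Hence each $i\le a$ determines a word $w_j(i)\in\Theta^b$.

Player 4 can realise every pair $(i_1,i_2)$. Test 3 gives $w_1(i)=w_2(i)$ for all $i$. By the other tests, the rows $w_1(1),\dots,w_1(a)$ form a solution.

**A solution gives winning $\mathcal C$-strategies.** Let $\vartheta$ be an $a\times b$ solution. Choose $\mathcal S\in\mathcal C$ with a $(c,N)$-comb, where $N\ge\max(a,b)$. Extend the run of the comb arbitrarily to $u_0\cdots u_{T+1}$, and let the instruction $x_t$ lead from $u_t$ to $u_{t+1}$. Assign ports $\nu(y)$ to the nodes so that $y\mapsto(\lambda(y),\nu(y))$ is injective.

A wide class has members with arbitrarily many values. So some member has a run of length $T+N$ that is a path. Player 3 uses this member. He maps $\mathsf{start}$ to the first instruction of that run and each observed instruction to itself. In each round he names the next instruction of the run. His memory value thus determines the round number up to $T+N$, and he issues these commands:

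- in round $t_i$, for $i\le a$, the command $\mathsf{offer}(x_{t_i},x',\nu(y_i))$, where $\delta(u_{t_i},x')=\lambda(y_i)$;
- in every other round $t\le T$, the command $\mathsf{step}(x_t)$;
- $\mathsf{check}$ in rounds $T+1,\dots,T+b-1$, and $\mathsf{last}$ in round $T+b$.

Players 1 and 2 both use $\mathcal S$, with $h(\mathsf{start})=x_0$ and $h(x,\nu)=x$. With value $m$ and observation $(x,\nu)$, where $\nu\ge1$, a player looks up the node $y$ with $\lambda(y)=\delta(m,x)$ and $\nu(y)=\nu$. He names an instruction leading from $\lambda(y)$ to $\lambda(f(y))$, together with the port $\nu(f(y))$. If $y=z_{ij}$ with $i\le a$ and $j\le b$, he names the tile $\vartheta(i,j)$. This is well defined because the $z_{ij}$ are distinct. All unspecified choices are arbitrary.

By induction, a player who is waiting at the start of round $t\le T$ has value $u_t$ at its end. A player released in round $t_i$ looks up the node $f^{\,t-t_i-1}(y_i)$ in each round $t$ with $t_i<t\le T+b$. In round $T+j$ this node is $z_{ij}$. He therefore outputs row $i$ of $\vartheta$, and all tests succeed. ∎

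An instruction is *idle* if it fixes every value of every structure in the class.

**Corollary 15.** *A memory class with an idle instruction is contained in a class with decidable $ATL^*$ model-checking if and only if the sizes of its members have a common finite bound. Moreover, $ATL$ model-checking is undecidable for each of the following classes:*

1. *counters with an increment instruction and an idle instruction, either saturating at $n$ or counting modulo $n$, for $n\ge1$;*
2. *sliding windows holding the last $n$ binary instructions, for $n\ge1$;*
3. *one-shot timers, which stay at $0$ until a start instruction and then advance in every round until they reach $n$, for $n\ge1$;*
4. *the finite structures over two instructions with $|M_t|\le g(t)$ for all $t$, for any fixed non-decreasing unbounded $g\ge1$.*

*Proof.* A class of structures with at most $N$ values lies in $\mathcal N_N$. If the sizes are unbounded, then for each $N$ some member has a run $u_0\cdots u_{2N+1}$ that is a path. With an idle instruction, $u_0,\dots,u_N$ all lie in $M_N$, and all are $N$-big. So the class is wide. This proves the first statement and item 1.

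Layer $n$ of a window of length $n$ has $2^n$ values, each of which reaches all of them. In a timer with $n\ge2N+1$, the values $0,\dots,N$ lie in $M_N$ and are $N$-big. For item 4, precede a timer by a chain of length $t_0$ with $g(t_0)\ge n+1$. So these classes are wide too. ∎

### 6.3 Coalitions of two players

Player 3 is needed only to keep time. Say that $\mathcal C$ *has clocks* if it is closed under taking the reachable part of the product with a counter $0\to1\to\dots\to n$ that ignores the instructions and stays at $n$.

**Proposition 16.** *If $\mathcal C$ is wide and has clocks, then Proposition 14 holds with three players and the formula $\langle\!\langle1,2\rangle\!\rangle\mathbf Fp$.*

*Proof.* Remove player 3. Let players 1 and 2 each name a command, and move to the losing sink if they disagree. Given a solution, they play as before and read the commands off their clocks.

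Conversely, take a winning perfect recall profile. Let $\kappa_1,\kappa_2,\dots$ be the commands, up to $\mathsf{last}$, in the outcome where nobody is released. We show by induction on $t$ that every outcome has command $\kappa_t$ in round $t$.

By the induction hypothesis, the observations of player $j$ up to round $t$ depend only on whether and when he was released. Keep that choice, and let the other player never be released. The other player then names $\kappa_t$. Since the profile wins, so does player $j$. The rest of the proof is unchanged. ∎

The class of all finite structures over two instructions is wide and has clocks. Proposition 16 therefore recovers the undecidability of three-player $ATL$ model-checking under both $iF$ [20] and $iR$ [8]. For general wide classes, however, the coalition size in item 4 of Theorem 12 is optimal.

**Proposition 17.** *Let $\mathcal C$ be the wide class of one-shot timers. Some terminating algorithm accepts whenever $\mathcal M,s\models_{i\mathcal C}\langle\!\langle1,2\rangle\!\rangle\mathbf Fp$ and rejects whenever $\mathcal M,s\not\models_{iR}\langle\!\langle1,2\rangle\!\rangle\mathbf Fp$.*

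*Proof.* A *delayed strategy* of player $j$ consists of a set $O_j\subseteq\mathrm{Obs}_j$, a map $g_j\in\Gamma_j$, and sequences $V_{j,r}\in\Gamma_j^\omega$ for $r\ge1$. The player *starts* in the first round in which his observation lies in $O_j$. Up to and including that round he uses $g_j$. If he starts in round $r$, he uses the map $V_{j,r}(t)$ in each round $t>r$.

Every timer strategy is delayed, and every delayed strategy is a perfect recall strategy. So it suffices to decide whether a winning delayed profile exists.

Call a start *early* if it occurs within the first $|\mathrm{States}|+1$ rounds, and *late* otherwise. In a winning profile, every outcome without an early start visits $p$ within those rounds. Otherwise a state would repeat, and the opponents could repeat that loop forever. This condition depends only on $O_1,O_2,g_1,g_2$, so we enumerate the choices that satisfy it.

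Such a choice extends to a winning profile exactly when there are sequences $V_{j,r}$, for the finitely many early $r$, such that:

- every outcome without a late start visits $p$;
- for each player $j$ and each late $r$, there is a sequence $V_{j,r}$ such that $p$ is visited on every outcome in which $j$ starts in round $r$ and the other player starts early.

Indeed, the remaining outcomes have no early start and are already winning. This is a sentence of monadic second-order logic over $(\mathbb N,<)$, whose truth is decidable by Büchi's theorem [7]. ∎

## 7 Concluding Remarks

We have characterised the memory classes that are contained in a class with decidable model-checking under incomplete information. They are the subclasses of the classes in the chain $\mathcal N_1\subseteq\mathcal N_2\subseteq\cdots$, and their strategies need only bounded memory and a clock. Every other class can store arbitrarily large tilings, however restricted its individual members appear.

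The classification concerns deterministic strategies, with all players drawing their memory from one class over a finite instruction set. We have not treated randomised strategies, or different classes for different players. We also leave open whether every wide class makes $ATL^*$ model-checking undecidable for coalitions of two players. Proposition 17 shows that a proof by our separation method would need more than a reachability objective.
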